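# ORDERS OF CONVERGENCE FOR GEOMETRIC PROGRAMS WITH PENALIZED SLACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin and Peterson proved that the solutions of Kochenberger's augmented geometric program accumulate only at optimal solutions as the parameter $b$ tends to zero. Here the rate is found, with no second-order or complementarity assumption. For a canonical superconsistent program in which some constraint is tight on the whole optimal set, the error has exact order $b^{(2/3)^d}$, where the integer $d$ measures degeneracy. A decreasing posynomial penalty with leading term $T^{-r}$ gives the exponent $((r+1)/(r+2))^d$, while the logarithmic barrier gives at best $2^{-d}$. A penalty $\varphi$ makes the error linear in the excess of the objective, for all canonical superconsistent programs whose constraints raise the minimum, if and only if $|\varphi'(Cs)|\le s|\varphi'(s)|$ for some $C>1$ and all small $s$.

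## 1. Introduction.

The augmented program studied by Duffin and Peterson [1] minimizes $g_0+\sum_k b/T_k$ subject to $\theta g_k+bT_k\le1$. Their Theorem 7 shows that, for fixed $\theta$, the limit points as $b\to0$ solve the program with constraints $\theta g_k\le 1$. Their closing remarks point out that other penalties on the slack variables would serve as well. This paper asks how fast the solutions converge, and whether the choice of penalty matters.

Eliminating the slack variables gives a barrier method, whose behavior on nondegenerate problems is classical [2]. Jittorntrum and Osborne [3,4] studied the square-root rate of the logarithmic barrier when strict complementarity fails, and modified the method to improve it. Wright and Orban [5] allowed dependent constraint gradients under a second-order condition. Convergence of barrier trajectories to a center of the optimal set is treated in [6,7].

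Without a second-order condition, degeneracy can be nested to any depth. Each layer halves the exponent in the error bounds of Wang and Pang for convex quadratic inequalities [8], and of Sturm for matrix inequalities [9]. Sremac, Woerdeman and Wolkowicz [10] showed that certain logarithmic paths are indeed slowed by this nesting. For semidefinite central paths, analyticity in some root of the parameter, with a bound on its order, is proved in [11] and extended to weighted paths in [12].

It turns out that the halving depends on the penalty. Consider a canonical superconsistent program whose constraints raise the minimum. With the reciprocal penalty each layer multiplies the exponent by exactly $2/3$, and the solution is analytic in $b^{1/3^d}$. With $T^{-r}$ the factor is $(r+1)/(r+2)$. With a penalty such as $\exp(\log^2T)$ the loss disappears altogether, and we characterize the penalties for which it does. With those penalties and $\theta$ tending to $1$, a linear estimate holds even for canonical consistent programs that are not superconsistent.

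The layers come from a form of facial reduction [13,14]. The exact orders are obtained by giving each layer its own scale and applying the implicit function theorem. The linear estimate uses the bound of Dikin, Stewart and Todd for weighted least squares [15,16,17].

## 2. Basic concepts.

We use the variables $x_j=\log t_j$, so that the posynomials become the convex functions
$$g_k(x)=\sum_{i\in[k]}u_i(x),\qquad u_i(x)=c_ie^{a_i\cdot x},\qquad k=0,\dots,p.$$
Here $x\in\mathbb R^m$, $c_i>0$, and $[k]$ is the set of terms of $g_k$.

**Program A.** *Minimize $g_0$ over the set $F$ where $g_1\le1,\dots,g_p\le1$.*

Throughout, A is consistent and canonical, and the $a_i$ span $\mathbb R^m$. We need only this consequence: a set on which all the terms are bounded is itself bounded [1, Section 3]. Thus A has a minimum $M$, attained on a compact convex set $X$. The program is *superconsistent* if all its constraints are slack at some point.

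For $S\subset\{0,\dots,p\}$, let $N_S$ be the span of the exponent vectors of the $g_k$ with $k\in S$. Let $P_S$ be the orthogonal projection onto $N_S$. These $g_k$ depend only on $P_Sx$, and their gradients lie in $N_S$. The Hessian of $g_k$ is $\sum_{[k]}u_ia_ia_i^T$. Hence a segment on which $g_k$ is constant is orthogonal to $N_{\{k\}}$.

Let $K$ be the set of constraints tight throughout $F$, and $I\supset K$ the set of those tight throughout $X$. Put $I_0=I\cup\{0\}$, $N=N_{I_0}$ and $P=P_{I_0}$.

By averaging, $F$ contains *inner points*, at which every constraint outside $K$ is slack. These are dense in $F$, and $K$ is empty exactly when A is superconsistent. Likewise every constraint outside $I$ is slack at some $x^\circ\in X$. It follows that
$$F=\{x\in x^\circ+N_K^\perp: g_k\le1 \text{ for constraints } k\notin K\},$$
$$X=\{x\in x^\circ+N^\perp: g_k\le1 \text{ for constraints } k\notin I\}.$$
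For $k\in I_0$, the gradient $\ell_k$ and Hessian $H_k$ of $g_k$ are therefore constant on $X$. For $k\in K$ they are constant on $F$.

**Lemma 1.** *Suppose that $R=K$ and $S\subsetneq R$, or that $R=I_0$ and $0\in S\subsetneq R$. Then there are numbers $\nu_k\ge0$, not all zero, with $\sum_{R\setminus S}\nu_k\ell_k\in N_S$.*

*Proof.* Otherwise Gordan's theorem gives $w\perp N_S$ with $\ell_k\cdot w<0$ for all $k\in R\setminus S$. Take a short step along $w$, from an inner point in the first case and from $x^\circ$ in the second. The new point lies in $F$ or $X$, respectively, and the constraints of $R\setminus S$ are slack there. This contradicts the definition of $R$. ∎

A *penalty* is a $C^2$ function $\varphi$ on $(0,1)$ with $\varphi'<0$, $\varphi''>0$ and $\varphi(0+)=\infty$. It is bounded below, and $\psi=-\varphi'$ is decreasing with $\psi(0+)=\infty$.

**Program A$^\varphi$.** *Minimize $g_0+\mu\sum_1^p\varphi(T_k)$ subject to $T_k>0$ and $\theta g_k+T_k\le1$.*

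Here $\mu>0$ and $0<\theta\le1$, with $\theta<1$ unless A is superconsistent. Taking $\varphi(T)=1/T$ and $\mu=b^2$, and replacing $T_k$ by $bT_k$, gives the program of [1].

At the minimum, $T_k$ equals the slack $s_k=1-\theta g_k(x)$. The function $g_0+\mu\sum\varphi(s_k)$ has compact sublevel sets and a positive definite Hessian. So it has a unique minimizer $x$, which depends continuously on $\mu$ and is characterized by
$$\sum_{k=0}^p\lambda_k\nabla g_k(x)=0,\qquad \lambda_0=1,\qquad \lambda_k=\theta\mu\psi(s_k)\quad(k\ge1).\tag{1}$$
If $x'-x\perp N_K$, then (1) and convexity give
$$g_0(x)-g_0(x')\le\sum_{k\ge1,\ k\notin K}\lambda_k\,\big(g_k(x')-g_k(x)\big).\tag{2}$$

The *center* $x^*$ is the minimizer of $\Psi=\sum_{k\notin I_0}\varphi(1-g_k)$ on $x^\circ+N^\perp$. It exists because $X$ is compact. It is unique because the Hessian of $\Psi$ is positive definite on $N^\perp$. Exactly the constraints of $I$ are tight at $x^*$. We write $y=x-x^*$.

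**Lemma 2.** *As $\mu\to0$ and $\theta\to1$, we have $x\to x^*$, and the $\lambda_k$ with $k\notin K$ stay bounded. Moreover $y=Py+V(Py,\theta)$, where $V$ is a $C^1$ function near $(0,1)$ with $V(0,1)=0$.*

*Proof.* Let $\hat x$ be an inner point, and put $q=P_K(x-\hat x)$. If $K$ is empty then $q=0$. Otherwise consider the convex function $\max_Kg_k$ on $\hat x+N_K$. It is at most $1$ only at $\hat x$, since a short step from $\hat x$ toward any other such point would be feasible. Its sublevel sets at height $1/\theta$ therefore shrink to $\hat x$, so $q\to0$.

The points $x$ and $\hat x+q$ have the same slacks in $K$. Comparing the augmented objective at these points gives $\limsup g_0(x)\le g_0(\hat x)$. Hence $x$ stays bounded, and its limit points lie in $X$ because inner points are dense. In particular $Py\to0$.

Now $x$ is the unique critical point of $\sum_{k\notin I_0}\varphi(1-\theta g_k)$ on $x^*+Py+N^\perp$. The implicit function theorem at $x^*$ supplies $V$, and so $x\to x^*$.

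Finally, apply (2) with $x'=\hat x+q$. For $k\notin I_0$ we have $\lambda_k\to0$. For $k\in I\setminus K$ the coefficient of $\lambda_k$ tends to $g_k(\hat x)-1<0$. So these multipliers are bounded. ∎

## 3. The levels of a program.

In Sections 3 and 4, program A is superconsistent, $\theta=1$, and $I$ is not empty. The last condition holds whenever the constraints raise the minimum, that is, whenever $M>\inf_{\mathbb R^m}g_0$. This inequality is equivalent to $\ell_0\ne0$.

By the Kuhn–Tucker theorem there are relations $\ell_0+\sum_I\nu_k\ell_k=0$ with $\nu\ge0$. The *level* $J_0$ consists of the index $0$ and all $k$ that have $\nu_k>0$ in some such relation.

Suppose that $J_0,\dots,J_{j-1}$ are defined and do not exhaust $I_0$. Put $N_{j-1}=N_{J_0\cup\dots\cup J_{j-1}}$. Consider all relations $\sum\nu_k\ell_k\in N_{j-1}$, with $\nu\ge0$ and with the sum over the remaining indices of $I$. The level $J_j$ consists of all $k$ that have $\nu_k>0$ in some such relation.

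By Lemma 1, $J_j$ is not empty. So the process ends with a partition $I_0=J_0\cup\dots\cup J_d$, and $N_d=N$. We call $d$ the *depth*. It does not depend on the penalty. Strict complementarity means $d=0$.

With $N_{-1}=E_{-1}=\{0\}$, define
$$E_j=N_{j-1}+\operatorname{span}\{\ell_k:k\in J_j\},\qquad W_j=E_j\cap E_{j-1}^\perp,\qquad Z=N\cap E_d^\perp .$$
Then $N_{j-1}\subset E_j\subset N_j$, and there is an orthogonal decomposition
$$\mathbb R^m=W_0\oplus\dots\oplus W_d\oplus Z\oplus N^\perp.$$
Write $P_j$ for the projection onto $N_j$. We shall often use the facts
$$\ell_k\perp W_i\quad(k\in J_j,\ i>j),\qquad N_j\perp W_i\quad(i>j+1).\tag{3}$$

**Lemma 3.** *For each $j$ there are strictly positive numbers $\bar\nu_k$ with $\sum_{J_j}\bar\nu_k\ell_k\in N_{j-1}$. There is also a vector $w\in W_j$ with $\ell_k\cdot w<0$ for every constraint $k\in J_j$.*

*Proof.* For the first assertion, add one relation for each index of $J_j$.

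For the second with $j=0$, project $\hat x-x^*$ onto $W_0=E_0$, where $\hat x$ is an inner point. Suppose that it fails for some $j\ge1$. Gordan's theorem then gives a nonzero $\nu\ge0$ with $\sum_{J_j}\nu_k\ell_k\in E_{j-1}$. Hence
$$\sum_{J_j}\nu_k\ell_k+\sum_{J_{j-1}}\gamma_k\ell_k\in N_{j-2}$$
for some real $\gamma_k$. Adding a large multiple of the positive relation for $J_{j-1}$ makes all the $\gamma_k$ positive. This places an index of $J_j$ in $J_{j-1}$, a contradiction. ∎

In particular $W_j\neq\{0\}$ for $j\ge1$, so $d\le\min(m,p)$. Every depth $d\ge1$ occurs, as is shown by the following program in the variables $t_0,\dots,t_d$:
$$g_0=t_0,\qquad g_k=\frac{t_k+t_k^{-1}}{2t_{k-1}}\quad(1\le k\le d),\qquad g_{d+1}=t_d^{-1}.\tag{4}$$
It is canonical and superconsistent, and its only solution is $t=(1,\dots,1)$. Its levels are $J_0=\{0,1\}$ and $J_j=\{j+1\}$ for $j\ge1$.

The first theorem serves as a benchmark. Its proof adapts the chains of squares used in [8,9].

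**Theorem 1.** *For $\varphi(s)=-\log s$ we have $g_0(x)-M\le p\mu$. There is also a constant $c>0$ such that $\operatorname{dist}(x,X)\ge c\,\mu^{2^{-d}}$ for small $\mu$.*

*Proof.* Here $\lambda_k=\mu/s_k$, and the first assertion is (2) with $x'=x^*$.

Choose $w_j\in W_j$ as in Lemma 3, and put $x'=x^*+\kappa\sum_j\mu^{2^{-j}}w_j$. For $k\in J_j$, Taylor's theorem and (3) give
$$g_k(x')-g_k(x^*)=\mu^{2^{-j}}\big(\kappa\,\ell_k\cdot w_j+O(\kappa^2)+o(1)\big).$$
Fix a small $\kappa>0$. For small $\mu$, the point $x'$ is feasible, $g_0(x')=M+O(\mu)$, and $s_k(x')\ge c'\mu^{2^{-d}}$ for the constraints of $J_d$. Inequality (2) shows that $\sum_ks_k(x')/s_k(x)$ is bounded. Since $s_k(x)=O(\operatorname{dist}(x,X))$ for $k\in I$, the theorem follows. ∎

## 4. The posynomial penalties.

Every posynomial $\varphi$ with $\varphi'<0$ on $(0,1)$ is a penalty. Indeed, it has a negative exponent, and $s^2\varphi''=(s\,d/ds)^2\varphi-s\varphi'>0$. We scale it so that its leading term at $0$ is $s^{-r}/r$, with $r>0$, and we put
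$$\mu=b^{r+1},\qquad \rho=\frac{r+1}{r+2}.$$

**Theorem 2.** *Let A be canonical and superconsistent, with $I$ nonempty and depth $d$, and let $\theta=1$. For such a posynomial penalty the following hold as $b\to0$.*

*(i) $x=x^*+b^{\rho^d}(\omega+o(1))$ for some vector $\omega\ne0$.*

*(ii) For each constraint $k\in J_j$ there is $\tau_k>0$ such that*
$$s_k\sim\tau_k\,b^{\rho^j},\qquad \lambda_k\sim\tau_k^{-r-1}\,b^{(r+1)(1-\rho^j)}.$$

*(iii) If $M>\inf g_0$, then $g_0(x)-M\sim\gamma b$ for some $\gamma>0$.*

*(iv) $x$ is a convergent power series in finitely many positive powers of $b$. If $\varphi=s^{-r}/r$ and $r$ is an integer, then $x$ is analytic at $0$ as a function of $b^{1/n}$ exactly when $(r+2)^d$ divides $n$.*

*Proof.* We rescale (1) so that it has a nonsingular limit at $b=0$.

*The scales.* For $0\le j\le d$ put $\sigma_j=b^{\rho^j}$ and $\Lambda_j=(b/\sigma_j)^{r+1}$. As a convention, put $\sigma_{d+1}=\sigma_d$. The choice of $\rho$ gives
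$$\Lambda_0=1,\qquad \Lambda_j=\Lambda_{j-1}\sigma_j\quad(1\le j\le d),\qquad \mu=\Lambda_d\,\sigma_d^{\,r+1}.\tag{5}$$
Write $\psi(s)=s^{-r-1}h(s)$, where $h(s)-1$ is a finite linear combination of powers $s^\kappa$ with $\kappa>0$. Let $\xi$ be the list of the numbers
$$\sigma_j,\quad \sigma_j^\kappa\quad(0\le j\le d),\qquad \sigma_{j-1}/\sigma_j,\quad \sigma_j^2/\sigma_{j-1}\quad(1\le j\le d),\qquad\sigma_d^{\,r}.$$
Since $\tfrac12<\rho<1$, each of them is a positive power of $b$.

Introduce new unknowns by
$$y=\sum_{j=0}^d\sigma_jw_j+\sigma_dz+v,\qquad w_j\in W_j,\quad z\in Z,\quad v\in N^\perp.\tag{6}$$
We work where $v$ is small and $\ell_k\cdot w_j<0$ for all constraints $k\in J_j$. We write $f\approx f_0$ if $f$ can be expressed as an analytic function of $(\xi,w,z,v)$, defined near $\xi=0$, that reduces to $f_0$ at $\xi=0$.

Put $w_{d+1}=w_d+z$. By (3),
$$P_jy/\sigma_{j+1}\approx P_jw_{j+1}\qquad(0\le j\le d).$$
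Let $k\in J_j$. Then $g_k$ depends only on $P_jy$, and $\ell_k\cdot y=\sum_{i\le j}\sigma_i\,\ell_k\cdot w_i$. The remainder in the first-order Taylor formula for $g_k$ is $\sigma_{j+1}^2$ times an analytic function, and $\sigma_{j+1}^2/\sigma_j$ belongs to the list $\xi$. Therefore
$$\frac{g_k(x)-g_k(x^*)}{\sigma_j}\approx\ell_k\cdot w_j,\qquad \frac{\nabla g_k(x)-\ell_k}{\sigma_{j+1}}\approx H_kw_{j+1}.\tag{7}$$
For the constraints of $J_j$ it follows that
$$\lambda_k/\Lambda_j\approx\nu_k:=(-\ell_k\cdot w_j)^{-r-1}.\tag{8}$$
Put $\nu_0=1$ and $Q_j=\sum_{J_j}\nu_kH_k$. For $k\notin I_0$ we have $\lambda_k/\mu\approx\psi(1-g_k(x^*+v))$.

*The limiting equations.* Let $G$ be the left side of (1), and project it onto $W_j$. The levels contribute as follows.

- Levels below $j-1$ contribute nothing, because their gradients lie in $N_{j-2}\subset E_{j-1}$.
- In level $j-1$ the vectors $\ell_k$ are annihilated. By (5) and (7), what remains carries the factor $\Lambda_{j-1}\sigma_j=\Lambda_j$.
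- Level $j$ carries the factor $\Lambda_j$.
- By (5), higher levels and the constraints outside $I$ carry $\Lambda_j$ times a nonempty product of entries of $\xi$.

Consequently, with all gradients taken in the indicated subspaces,
$$P_{W_j}G/\Lambda_j\approx\nabla\Phi_j(w_j),\tag{9}$$
where the functions $\Phi_j$ on $W_j$ are
$$\Phi_0(w)=\ell_0\cdot w+\frac1r\sum_{J_0\setminus\{0\}}(-\ell_k\cdot w)^{-r},$$
$$\Phi_j(w)=\frac12\,w\cdot Q_{j-1}w+\frac1r\sum_{J_j}(-\ell_k\cdot w)^{-r}\qquad(j\ge1).$$
In the same way,
$$P_ZG/(\Lambda_d\sigma_d)\approx P_ZQ_d(w_d+z),\qquad P_{N^\perp}G/\mu\approx\nabla\Psi(x^*+v).\tag{10}$$
The matrix $Q_{j-1}$ depends only on $w_{j-1}$. So the limiting system is block triangular in the order $w_0,\dots,w_d,z,v$.

*Solving the limiting equations.* By Lemma 3 the domain of $\Phi_j$ is not empty, and $\Phi_j$ tends to infinity at its boundary.

Let $j\ge1$, and suppose that $w_{j-1}$ has been found. A vector $w\in W_j$ is orthogonal to $N_{j-2}$. It is annihilated by $Q_{j-1}$ only if it is also orthogonal to the exponent vectors of level $j-1$. Hence
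$$w\cdot Q_{j-1}w\ge c\,|P_{j-1}w|^2\quad\text{on }W_j$$
for some $c>0$. Also, the linear map $w\mapsto\big(P_{j-1}w,(\ell_k\cdot w)_{k\in J_j}\big)$ is injective on $W_j\subset E_j$. These two facts show that $\Phi_j$ has a positive definite Hessian.

On a sublevel set of $\Phi_j$, the vector $P_{j-1}w$ is bounded. By Lemma 3, so is the sum $\sum_{J_j}\bar\nu_k(-\ell_k\cdot w)$. Its terms are positive, so each is bounded, and injectivity then bounds $w$. Thus $\Phi_j$ has a unique minimizer $w_j^*$.

For $j=0$, normalize $\bar\nu_0=1$. Then $\ell_0\cdot w=\sum_{J_0\setminus\{0\}}\bar\nu_k(-\ell_k\cdot w)$, and the $\ell_k$ in this sum span $W_0$. The same conclusions follow. If $W_0=\{0\}$ there is nothing to solve.

Finally, $Q_d$ is positive definite on $Z$, since $Z\subset N_d$ and $Z\perp N_{d-1}$. This determines $z^*$. The last equation has the nondegenerate solution $v=0$.

All the diagonal blocks of the limiting Jacobian are thus nonsingular. The analytic implicit function theorem solves the rescaled equations for $(w,z,v)$ as an analytic function of $\xi$, equal to $(w^*,z^*,0)$ at $\xi=0$. For small $b$ the resulting point (6) has positive slacks and satisfies (1). It is therefore the minimizer $x$.

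*The conclusions.* Statement (ii) follows from (7) and (8), with $\tau_k=-\ell_k\cdot w_j^*$.

By (6), $Py/\sigma_d\to w_d^*+z^*$. Lemma 2 then shows that $y/\sigma_d$ has a limit $\omega$. The level $J_d$ contains a constraint $k$, and $\ell_k\cdot\omega=-\tau_k\ne0$. This proves (i).

By (7), $(g_0(x)-M)/b\to\ell_0\cdot w_0^*$. The equation $\nabla\Phi_0=0$ shows that this limit is $\sum_{J_0\setminus\{0\}}\tau_k^{-r}$. The sum is not empty when $\ell_0\ne0$, which proves (iii).

The first part of (iv) has been established. If $h=1$ and $r$ is an integer, every entry of $\xi$ is a positive integral power of $b^{1/(r+2)^d}$. Conversely, if $x$ is analytic in $b^{1/n}$, then (i) makes $n\rho^d$ an integer. Since $r+1$ and $r+2$ are coprime, $(r+2)^d$ divides $n$. ∎

The case $r=1$ sharpens Theorem 7 of [1].

**Theorem 3.** *Let A be canonical and consistent, and fix $0<\theta<1$. Suppose that the program with constraints $\theta g_k\le1$ has $I$ nonempty and depth $d$. Then the primal solution $t(b)$ and dual solution $\delta(b)$ of the augmented programs of [1] are analytic at $0$ in $b^{1/3^d}$, and*
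$$|t(b)-t(0)|\sim c\,b^{(2/3)^d},\qquad c>0.$$
*The dual variables of the terms in a constraint of level $j$ have exact order $b^{2-2(2/3)^j}$. Those in a constraint outside $I$ have exact order $b^2$.*

*Proof.* Absorb $\theta$ into the coefficients. The resulting program is superconsistent, so Theorem 2 applies.

The equality conditions in Theorem 1 of [1] give $\delta_i=\lambda_ku_i/G_0$ for $i\in[k]$. Here $\lambda_k=b^2/s_k^2$ for $k\ge1$, and $G_0=g_0+\sum_1^p\lambda_ks_k$. The proof of Theorem 2 shows that the $\lambda_k$ and $s_k$ are analytic in $b^{1/3^d}$. Since $G_0\to M>0$, the assertions follow. ∎

## 5. The steep penalties.

We return to the general setting of Section 2. Call a penalty *steep* if there is a constant $C>1$ such that
$$\psi(Cs)\le s\,\psi(s)\qquad\text{for all small }s>0.\tag{11}$$
Both $e^{1/s}$ and $\exp(\log^2s)$ are steep. For the latter, $\psi(es)\le s^2\psi(s)$.

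Iterating (11) from $s$ up to $\sqrt s$ shows that every steep penalty satisfies $\log\psi(s)\ge c\log^2(1/s)$ near $0$, for some $c>0$. So the example $\exp(\log^2s)$ has the least possible order of $\log\psi$. No posynomial is steep, and neither is $\exp(\log^\gamma(1/s))$ for $1<\gamma<2$.

The next lemma is an error bound that stays uniform however widely the multipliers differ in size. It rests on the following theorem [15,16,17]: *if a matrix $B$ has full column rank, then $(B^TDB)^{-1}B^TD$ is bounded as $D$ ranges over all positive diagonal matrices.*

**Lemma 4.** *Let $S$ be a nonempty subset of $I_0$. There are a constant $C_1$ and a neighborhood of $x^*$ with the following property. If $x$ lies in that neighborhood and $\sum_0^p\lambda_k\nabla g_k(x)=0$ for any positive numbers $\lambda_k$, then*
$$|P_S(x-x^*)|\le C_1\left(\max_{k\in S}|g_k(x)-g_k(x^*)|+\frac{\max_{k\notin S}\lambda_k}{\min_{k\in S}\lambda_k}\right).$$
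*An empty maximum is taken to be zero.*

*Proof.* Denote the two terms in parentheses by $\alpha$ and $\beta$. Let $E$ be the span of the $\ell_k$ with $k\in S$, and let $U=N_S\cap E^\perp$. Write
$$\bar y=P_S(x-x^*)=e+w,\qquad e\in E,\quad w\in U.$$
For $k\in S$ we have $g_k(x)-g_k(x^*)=\ell_k\cdot e+O(|\bar y|^2)$. Hence $|e|=O(\alpha+|\bar y|^2)$.

By the mean value theorem, for $k\in S$,
$$\nabla g_k(x)=\ell_k+\sum_{i\in[k]}\omega_i\,(a_i\cdot\bar y)\,a_i,$$
where the numbers $\omega_i$ lie between fixed positive constants.

Let $i$ range over the terms of the $g_k$ with $k\in S$. Define $(Bw)_i=a_i\cdot w$, $f_i=a_i\cdot e$, and $D_{ii}=\lambda_k\omega_i$ for $i\in[k]$. The map $B$ is injective on $U$. Projecting the equation $\sum\lambda_k\nabla g_k=0$ onto $U$ removes the $\ell_k$ with $k\in S$, and leaves
$$B^TD(f+Bw)=O\big(\max_{k\notin S}\lambda_k\big).$$
The norm of $(B^TDB)^{-1}$ is $O(1/\min_S\lambda_k)$. Together with the quoted theorem, this gives $|w|=O(|e|+\beta)$.

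Thus $|\bar y|=O(\alpha+\beta+|\bar y|^2)$. The last term can be absorbed when the neighborhood is small. ∎

**Theorem 4.** *Let A be canonical and consistent, and let $\varphi$ be steep. For small $\varepsilon>0$ put $\mu=1/\psi(\varepsilon)$. Choose $1-\varepsilon^2\le\theta\le1$, with $\theta<1$ unless A is superconsistent. Then $|x-x^*|=O(\varepsilon)$.*

*Proof.* Put $\eta=1-\theta$. We have $\lambda_k=\theta\psi(s_k)/\psi(\varepsilon)$ for $k\ge1$, and $x\to x^*$ by Lemma 2. For $k\in I$, the definition of $s_k$ and convexity give
$$\theta\,(g_k(x)-1)=\eta-s_k,\qquad s_k\le\eta-\theta\,\ell_k\cdot y.\tag{12}$$

We first prove two assertions by one argument.

(a) $P_Ky=O(\eta)$.

(b) If $g_0(x)-M=O(\varepsilon)$, then $Py=O(\varepsilon)$.

Assertion (a) is trivial if $K$ is empty. Otherwise $\eta>0$, and for (a) we put $(R,\alpha_0)=(K,\eta)$. For (b) we put $(R,\alpha_0)=(I_0,\varepsilon)$.

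Suppose that $\alpha_0\le\alpha=O(\alpha_0)$. Let $S$ consist of the constraints in $R$ with $s_k\le\alpha$, together with the index $0$ in case (b). Let $\beta$ be the least slack in $R\setminus S$, with $\beta=\infty$ if $S=R$.

Assume for the moment that $\beta\ge C\alpha$. Every $\lambda_k$ with $k\in S$ is at least $\theta\psi(\alpha)/\psi(\varepsilon)$. Every $\lambda_k$ with $k\notin S$ is $O(\psi(C\alpha)/\psi(\varepsilon))$, for the following reasons.

- If $k\in R\setminus S$, then $s_k\ge C\alpha$.
- If $k\notin R$ in case (a), then $\lambda_k$ is bounded by Lemma 2, while $C\alpha\le\varepsilon$ for small $\varepsilon$.
- If $k\notin R$ in case (b), then $s_k$ stays away from zero.

By (11), the ratio of multipliers in Lemma 4 is therefore $O(\alpha)$. Also $g_k(x)-g_k(x^*)=O(\alpha)$ for $k\in S$, by (12) and the hypothesis of (b). Hence $P_Sy=O(\alpha)$; this is trivial if $S$ is empty.

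If $S=R$, the assertion is proved. If not, take $\nu$ from Lemma 1, scaled so that $\sum\nu_k=1$. By (12),
$$\beta\le\sum\nu_ks_k\le\eta-\theta\Big(\sum\nu_k\ell_k\Big)\cdot P_Sy=O(\alpha).$$

So whenever $S\ne R$ we have $\beta=O(\alpha)$, whether or not $\beta\ge C\alpha$. Replacing $\alpha$ by $\beta$ enlarges $S$. Starting from $\alpha=\alpha_0$, we reach $S=R$ in at most $p$ steps. The constants are uniform because there are only finitely many sets $S$. This proves (a) and (b).

It remains to verify the hypothesis of (b). Apply (2) with $x'=x^*+P_Ky$. By (a) and the boundedness of the multipliers outside $K$,
$$g_0(x)-M\le O(\eta)+\sum_{k\ge1,\ k\notin K}\lambda_ks_k.$$
If $s_k\le C\varepsilon$, the corresponding term is $O(\varepsilon)$ because $\lambda_k$ is bounded. If $s_k>C\varepsilon$, then $\lambda_k\le\varepsilon$ by (11). So the right side is $O(\varepsilon)$.

For a lower bound, restrict A to $x^*+N_K^\perp$ and omit the constraints of $K$. The restricted program has a strictly feasible point. Hence there is $\nu\ge0$ with $\ell_0+\sum_{I\setminus K}\nu_k\ell_k\in N_K$. Convexity, (a) and (12) now give
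$$g_0(x)-M\ge\ell_0\cdot y\ge\sum_{I\setminus K}\nu_ks_k-O(\eta).\tag{13}$$
Thus $g_0(x)-M=O(\varepsilon)$. By (b), $Py=O(\varepsilon)$, and Lemma 2 gives $y=O(\varepsilon)$. ∎

**Theorem 5.** *Let $\varphi$ be a penalty, and take $\theta=1$. The following statements are equivalent.*

*(i) $\varphi$ is steep.*

*(ii) For every canonical superconsistent program with $M>\inf g_0$,*
$$|x-x^*|=O\big(g_0(x)-M\big)\qquad\text{as }\mu\to0.$$

*(iii) This estimate holds for the two-variable program (4) with $d=1$.*

*Proof.* Assume (i), and define $\varepsilon$ by $\mu\psi(\varepsilon)=1$. If $s_k<\varepsilon/C$, then (11) gives $\lambda_k>C/\varepsilon$. The multipliers are bounded by Lemma 2, so $s_k\ge\varepsilon/C$ for all $k$ when $\mu$ is small.

In (13) we now have $\eta=0$, and $\nu\ne0$ because $\ell_0\ne0$. Hence $g_0(x)-M$ is at least a positive multiple of $\varepsilon$. Theorem 4 then gives (ii), and (ii) contains (iii).

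Assume (iii). For this program
$$g_0=e^{x_0},\qquad s_1=1-e^{-x_0}\cosh x_1,\qquad s_2=1-e^{-x_1},\qquad x^*=0.$$
Therefore $x_1\sim s_2$ and $g_0-M=O(s_1+s_2^2)$. The assumed estimate gives $s_2=O(s_1+s_2^2)$. So there is a constant $L>1$ with $s_2\le Ls_1$ for small $\mu$.

The $x_1$-component of (1) reads
$$\psi(s_2)=\psi(s_1)\,e^{x_1-x_0}\sinh x_1 .$$
For small $\mu$ it follows that
$$\psi(Ls_1)\le\psi(s_2)\le2s_2\,\psi(s_1)\le2Ls_1\,\psi(s_1).$$
The slack $s_1$ is continuous in $\mu$ and tends to zero, so it takes all small positive values. Applying the last inequality twice gives
$$\psi(L^2s)\le4L^3s^2\psi(s)\le s\,\psi(s)$$
for small $s$. This is (11). ∎

## 6. Accuracy of the numerical method.

Different penalties are best compared at equal values of the excess $\Delta=g_0(x)-M$. For a canonical superconsistent program of depth $d$ whose constraints raise the minimum, the preceding theorems give these errors in $x$.

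| Penalty | Error |
|---|---|
| $-\log s$ | at least a positive multiple of $\Delta^{(1/2)^d}$ |
| $1/s$ | exact order $\Delta^{(2/3)^d}$ |
| decreasing posynomial with leading term $s^{-r}$ | exact order $\Delta^{((r+1)/(r+2))^d}$ |
| steep | exact order $\Delta$ |

In the last row, the lower bound holds because $g_0$ is locally Lipschitz.

Since $\rho^d\ge1-d/(r+2)$ and $d\le\min(m,p)$, the exponent can be brought as close to $1$ as desired without knowing the levels. For the reciprocal penalty, Theorem 3 identifies $b^{1/3^d}$ as the variable in which extrapolation to $b=0$ is justified. Theorem 4 shows that a steep penalty also removes the restriction to superconsistent programs noted in [1], provided that $\theta$ moves with $\mu$.

The experiments of Kochenberger and Woolsey reported in [1] favored the penalty $T^r+T^{-r}$ with $r=.01$. In program A$^\varphi$ this choice has $\rho\approx.5025$, barely above the logarithmic value. There is no conflict with those experiments. The results here concern exact minimizers as the parameter tends to zero, with constants that depend on the program and the penalty. They do not estimate the work needed to compute those minimizers, which may well grow as the penalty becomes steeper.
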